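\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,geometry}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Li}{\operatorname{Li}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Outsourcing Computation: the Price of a Reliable Answer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak verifier delegates a computation to $n$ rational, risk-neutral provers. He can pay them and referee their disputes, but he cannot fine them. Computing the answer and defending it costs at most $C$, and the provers may have cheaper, unreliable methods of which he knows nothing. We determine the worst-case expected payment needed to get the right answer with probability $1-\eps$. It is $\Theta(Cn(\eps^{-1/n}-1))$ for all $n\ge2$ and $\eps\le1/16$, and it is
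\[
(1+o(1))\,C\max_{0<z\le1}\frac{\ln(z^n/\eps)}{\Li(z)}
\]
when $n$ and $1/\eps$ both grow, where $\Li$ is the dilogarithm. So two provers cost $\Theta(C/\sqrt\eps)$, and an unlimited supply costs $(6/\pi^2+o(1))\,C\ln(1/\eps)$. Our mechanisms meet these bounds in every equilibrium, for every task with an arbitration process that an honest prover loses with probability at most a suitable power of $\eps$. The lower bounds hold for one search task, against every equilibrium of every mechanism whose verifier reads a small enough fraction of the input, even with a random oracle.
\end{abstract}

\section{Introduction}
A customer who rents computation sees the result and does not see how it was produced. The provider can lower the precision, cut a search short, skip part of the data, or use hardware that sometimes fails. Each of these saves money and usually gives the right answer. They are hard to deter for that reason, since a provider who is seldom wrong seldom misses a reward for being right. How much must the customer pay for a reliable answer?

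Kong, Peikert, Schoenebeck and Tao~\cite{KPST} showed that a verifier with logarithmic resources can buy a computation from two rational provers. Their Minimal Refereed Mechanism (MRM) pays a wage when the provers' commitments agree and a larger prize to the winner of an arbitration when they differ. It needs no deposit and no trusted prover, and its guarantee covers every equilibrium. The analysis uses a single constant below $1$ to bound the probability that any strategy cheaper than the honest one produces the right commitment, and the wage diverges as that constant approaches $1$. Their random oracle stops a prover from guessing the commitment without having the computation tableau. It does not stop her from obtaining the tableau by a cheap method that works on almost every run.

We keep the requirements of~\cite{KPST} and assume nothing about which shortcuts exist. The verifier knows only an upper bound $C$ on the cost of honest work. A certain answer then cannot be bought at any finite price, so the object to study is the price of error $\eps$. We show that it is governed by
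\[
\Phi(n,\eps)=\max_{0<z\le 1}\frac{\ln(z^n/\eps)}{\Li(z)},\qquad \Li(z)=\sum_{i\ge1}\frac{z^i}{i^2}.
\]
In the worst case over refereed tasks and over shortcuts, and for a verifier who reads little of the input, the optimal expected payment is $\Theta(C\Phi)$ for all $n\ge2$ and $\eps\le1/16$ (Theorem~\ref{thm:order}). It is $(1+o(1))C\Phi$ when $n$ and $1/\eps$ grow at any relative rate (Theorem~\ref{thm:sharp}). As $\eps\to0$ this gives the following prices.
\begin{center}
\begin{tabular}{ll}
\hline
number of provers & optimal expected payment\\
\hline
$n\ge2$ fixed & $\Theta(C\eps^{-1/n})$\\
$1\ll n\ll\ln(1/\eps)$ & $(1/e+o(1))\,Cn\,\eps^{-1/n}$\\
$n\gg\ln(1/\eps)$ & $(6/\pi^2+o(1))\,C\ln(1/\eps)$\\
\hline
\end{tabular}
\end{center}
Hiring about $\ln(1/\eps)$ provers is thus exponentially cheaper than hiring two, and no redesign of a two-prover mechanism closes the gap. With fines, a payment of $2C$ suffices for every $\eps$ (Sect.~\ref{sec:other}), so the table also measures what deposits are worth.

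The mechanisms rest on a ladder of rewards. Suppose a prover is offered $D$ for being right when certain others are wrong. She can always be right at cost $C$, so in equilibrium she and they are all wrong with probability at most $C/D$. The verifier can then offer the next prover a multiple of $D$ in that event at little expected cost. Two things obstruct this plan. The first is that the verifier never learns who is right. An arbitration between two careless provers can end either way, and a prover with the right answer may not bother to defend it, which would release the largest rewards far too often. We handle this with an elimination tournament whose prizes control careless answers and careless defense together. The second is that a fixed ladder lets every prover err exactly as often as her reward allows. The optimal constant comes from drawing each reward from a lottery whose outcome also sets the height of the next rung.

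The lower bound uses one deviation, which is available in every mechanism. A prover searches slightly less thoroughly than she should, in such a way that her behavior is exactly a mixture of her equilibrium behavior and that of a prover who never finds anything. As she cannot be fined, she loses at most a proportional share of her pay.

\subsection{Related Work}
\paragraph{Outsourced computation literature}
The closest work is~\cite{KPST}. We take from it the setting, the use of an arbitration prize against agreement on a wrong answer, and the method of comparing an arbitrary equilibrium with each prover's deviation to honesty. Belenkiy et al.~\cite{Belenkiy} and Dong et al.~\cite{Dong} use bounties and fines with a party who can rerun the computation. The difficulty of paying for checks that rarely find anything is the verifier's dilemma of Luu et al.~\cite{Luu}. It has been addressed with forced errors~\cite{TrueBit}, staked attention games~\cite{MF} and peer prediction~\cite{ZCZ}, and Gersbach et al.~\cite{GMP} study prize schemes for bug search. These works specify the ways in which a prover can work or shirk, and most of them use penalties.

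Bahrani, Neuder and Weinberg~\cite{BNW} also find a logarithmic cost of procurement without fines. In their model work is all-or-nothing and comes with a checkable proof, and the logarithm is caused by Byzantine provers who fail to deliver. Here all provers are rational, and the cost is caused by errors that the verifier cannot see. We know of no earlier matching bounds on the price of reliability under unknown shortcuts.

\paragraph{Interactive proof literature}
Refereed games are due to Feige and Kilian~\cite{FK}. Canetti, Riva and Rothblum~\cite{CRR} made them efficient with hash trees, and tournaments among many provers appear in~\cite{CRR,NT}. These protocols assume one honest prover. We use them as black boxes. Rational proofs~\cite{AM} dispense with honest provers, but in their basic form they do not charge for effort.

\paragraph{Contract theory literature}
That an agent who cannot be fined earns a rent is classical~\cite{Innes}, and Bergemann and Hege~\cite{BH} study such rents in a dynamic search. Contracts for unknown action sets were introduced by Carroll~\cite{Carroll}. Kambhampati~\cite{Kambhampati} showed that randomization helps there, and Peng and Tang~\cite{PT} found the optimal randomized contract through a connection with mechanism design. Our lottery uses the same principle, in the form of Myerson's envelope argument~\cite{Myerson}. In that literature the principal observes the outcome he cares about. Ours must learn it from the agents he is paying.

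\section{Preliminaries}
A \emph{task} is a function $F$. The verifier has random access to an input $x$ and wants $F(x)$. He talks to $n$ provers in synchronous rounds over private channels. The provers may also talk to one another, but they cannot make binding agreements.

\subsection{Arbitration}
\begin{definition}[arbitration process]
An \emph{arbitration process} $\AP$ is a protocol between the verifier and two provers who hold different answers. It ends by naming exactly one of them the loser. It comes with an \emph{honest procedure}, which computes $F(x)$ and then argues for that answer in arbitrations.
\end{definition}

We will use two numbers: the cost $C$ of the honest procedure and the probability $\delta$ that it loses. Nothing is assumed about an arbitration in which neither side is honest.

For example, let $F$ be computed by a Turing machine in time $T$ and space $S$. In the hash-tree arbitration of~\cite{CRR,KPST}, building the tree takes $O(S+T\log S)$ hash evaluations and each arbitration takes $O(\log S+\log T)$, and the honest side can lose only through a hash collision. As a second example, let $F$ be the OR of $N$ bits. The prover who answers $1$ names a position, the verifier reads it, and she wins exactly if it holds a $1$. Here $C=N$ and $\delta=0$.

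\subsection{The Price Function}
For $t,\mu>0$ define
\[
\varphi(t)=\max_{0<z\le1}\frac{t+\ln z}{\Li(z)},\qquad
\tau(\mu)=-\int_0^1\ln\bigl(1-e^{-u/\mu}\bigr)\,du .
\]
Then $\Phi(n,\eps)=n\,\varphi(\ln(1/\eps)/n)$. The lower bound will show that reducing the error by a factor $e^t$ per prover costs $\varphi(t)$ per prover. The upper bound will show that paying $\mu$ per prover buys a factor $e^{\tau(\mu)}$. They match because $\varphi$ and $\tau$ are inverse functions (Lemma~\ref{lem:phi}).

\subsection{The Design Goals, Informally}
A mechanism may depend on $n$, $\eps$ and $C$, but not on the input distribution or on the provers' methods. Its payments must be nonnegative. In every equilibrium its output should be wrong with probability at most $\eps$, and its expected total payment should be small. Sect.~\ref{sec:goals} makes this precise.

\section{Two Refereed Mechanisms}\label{sec:mech}
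Payments in this section are in units of $C$. The first mechanism is optimal up to a constant factor and is a subroutine of the second.

\paragraph{Tournament Mechanism $(\AP,s,\Lambda)$:}
There are $s\ge2$ provers in a fixed order, and $\Lambda\ge2e$. Set
\[
V_d=\Lambda^{d+1}\,d!/s^d\quad(0\le d\le s-1),\qquad V^*=V_{s-1}.
\]
\begin{description}
\item[Step 1 (Answers)] All provers submit answers simultaneously.
\item[Step 2 (Elimination)] While the surviving provers disagree, the verifier runs $\AP$ between the first survivor and the first survivor whose answer differs from hers, and eliminates the loser. The common answer of the final survivors is the \emph{verdict}, which he outputs.
\item[Step 3 (Payments)] Suppose $d$ answers differ from the verdict and $r$ provers were eliminated. Every prover whose answer equals the verdict, eliminated or not, receives the \emph{wage} $V_d$. The first survivor also receives the \emph{prize} $V_r$.
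\end{description}
For $s=2$ this is essentially the payment rule of MRM, with a wage of order $\Lambda$ and a prize of order $\Lambda^2$.

\paragraph{Ladder Mechanism $(\AP,n,\eps,\xi,K)$:}
One prover is the \emph{leader} and the others are \emph{auditors} $1,\dots,n-1$. The number $\xi\in(0,1/3)$ and the integer $K\ge2$ control the accuracy and satisfy $(1+\ln K)/K\le\xi$. Set
\[
t=\frac{\ln(1/\eps)}n,\quad \lambda=e^t,\quad \mu=\varphi(t+3\xi),\quad L=\sqrt n\,\lambda,\quad
\ell_j=\lambda^2e^{(t+\xi)j},\quad M=\ell_{n-2}=\frac{e^{\xi(n-2)}}{\eps}.
\]
The lottery has $K$ equally likely outcomes. Outcome $k$ has a \emph{growth factor} $g_k$ and a \emph{bounty factor} $\beta_k$, given by
\[
\theta=\frac{\mu K}{1+\mu K},\qquad g_k=\frac1{1-\theta^{K-k+1}},\qquad \beta_0=0,\quad \beta_k=\theta\beta_{k-1}+(1-\theta)g_k .
\]
The verifier secretly draws independent outcomes $k_1,\dots,k_{n-1}$. They determine the \emph{rungs} $m_0,\dots,m_{n-2}$ and the \emph{bounties} $D_1,\dots,D_{n-1}$:
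\[
m_0=\ell_0,\qquad m_j=\min\bigl\{M,\ \max\{m_{j-1}g_{k_j},\ \ell_j\}\bigr\},\qquad D_j=m_{j-1}\beta_{k_j}.
\]
\begin{description}
\item[Step 1 (Claim)] The leader submits an answer, called the \emph{claim}.
\item[Step 2 (Audits)] For $j=1,2,\dots$ in turn, the verifier calls auditor $j$, tells her $(m_{j-1},k_j)$, and asks for her answer. If it differs from the claim, he runs $\AP$ between her and the leader. If the leader loses, we say that $j$ \emph{beats} the leader, and the verifier goes to Step 3 at once. If nobody beats the leader, he outputs the claim, pays the leader $L$, and stops.
\item[Step 3 (Retrial)] The verifier runs the Tournament Mechanism, with its payments, and outputs its verdict. If $\lambda\le n$, the participants are the $s=n-1$ auditors. If $\lambda>n$, they are all $s=n$ provers, with the leader first. In both cases $\Lambda=e\max\{2,(2KM)^{1/s}\}$. The auditor $j$ who beat the leader also receives $D_j$ if the verdict differs from the claim.
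\end{description}
The retrial is needed because the leader's stake is small compared with the later bounties. Without it, a leader who defended a correct claim carelessly would cost the verifier too much. The successful auditor takes part in the retrial so that she can enforce a correct verdict by herself.

\paragraph{Complexity analysis:}
Each mechanism runs at most $2n$ arbitrations and reads the input only inside them. We will never use more than $O(\log(1/\eps))$ provers. With hash-tree arbitration the verifier therefore makes $O(\log(1/\eps)(\log S+\log T))$ hash evaluations. The payment tables do not depend on the task.

\section{The Design Goals Made Precise}\label{sec:goals}
We do not list the provers' methods. We require only that a prover can quit, can edit a message, and can do the honest work.

\begin{definition}[environment]
An \emph{environment} consists of a random state, which determines $x$, and a set of strategies for each prover. A \emph{strategy} is a randomized interactive process that may depend on the state and accumulates nonnegative \emph{effort} as it runs. Each strategy set is closed under the following modifications of a strategy $\sigma$, made at moments determined by what the prover has seen:
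\begin{itemize}
\item \emph{quitting}, after which she sends default messages at no effort;
\item \emph{editing} a message that passes between $\sigma$ and the verifier;
\item \emph{calling the honest procedure} to learn $F(x)$, and then either resuming $\sigma$ or dropping $\sigma$ and leaving her remaining answers and arbitrations to the honest procedure.
\end{itemize}
The effort of a modified strategy is at most the total effort of the parts that it runs. The verifier's coins are independent of the state.
\end{definition}

Strategies may thus be programs charged by the step, with arbitrary advice and arbitrary priced subroutines. They may differ between provers and make correlated errors. We neglect the cost of comparing and forwarding messages.

\begin{definition}[refereed environment]
An environment is \emph{$(C,\delta)$-refereed} if two conditions hold. First, the honest procedure spends effort at most $C$ in total to compute $F(x)$ and play up to $2n$ arbitrations. Second, whatever strategies the others use, a prover who from some moment on holds the answer $F(x)$ and leaves her arbitrations to the honest procedure loses one of them with probability at most $\delta$.
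\end{definition}

\begin{definition}[equilibrium, error and price]
A \emph{mechanism} is a randomized interactive verifier that outputs an answer and a nonnegative payment to each prover. A prover's \emph{utility} is her expected payment minus her expected effort. A profile of possibly mixed strategies is a \emph{$\chi$-equilibrium} if no prover can gain more than $\chi$ by deviating, and an \emph{equilibrium} if this holds with $\chi=0$. The \emph{error} of a profile is the probability that the output is not $F(x)$. Its \emph{price} is the expected total payment.
\end{definition}

Our upper bounds allow the slack $\chi=\eps C$. They therefore cover all exact equilibria, and remain meaningful when best responses are not attained.

\begin{definition}[search environment]\label{def:search}
Fix $N$, $z\in(0,1]$, $\alpha\in(0,1/2]$ and $b\in\{1,N\}$. The task is the OR of $N$ bits. With probability $1-\alpha$ all bits are $0$. Otherwise there is a single $1$, at a uniform position $J$. The positions are split into $b$ equal blocks. Prover $i$ has a hidden threshold $U_i$, uniform on $(0,1)$ and independent of everything else.

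A prover accesses $x$ by \emph{scanning} blocks. She has a \emph{level} for each block, initially $1$, and at any time she may lower it to a value $\eta\ge0$ of her choice. If the block contains the $1$ and $U_i\ge\eta$, the scan stops for good at level $U_i$ and reveals $J$ and $U_i$. Otherwise it reveals nothing. A block left at level $\eta$ has cost her $(N/b)\,\kappa(\eta)$, where
\[
\kappa(\eta)=\frac1{\Li(z)}\int_\eta^1\frac{\ln^+(z/y)}{1-y}\,dy,\qquad \ln^+=\max\{\ln,0\}.
\]
All other computation and communication is free, and every adaptive strategy is allowed. All parties may share a random oracle independent of $x$ and the thresholds.
\end{definition}

The level is the probability of overlooking a $1$. Expanding $1/(1-y)$ and using $\int_0^zy^{i-1}\ln(z/y)\,dy=z^i/i^2$ gives $\kappa(0)=1$. A complete search therefore costs $N$, and the search environment is $(N,0)$-refereed.

\section{Optimality of the Mechanisms}

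\begin{theorem}\label{thm:order}
Let $n\ge2$ and $0<\eps\le1/16$.
\begin{enumerate}
\item[(a)] There are $s\le n$ and $\Lambda$ such that, in every $(C,\delta)$-refereed environment with $\delta\le\eps^5$, every $\eps C$-equilibrium of the Tournament Mechanism has error at most $\eps$ and price $O(Cn(\eps^{-1/n}-1))$.
\item[(b)] For every $N$ there is a search environment, with $C=N$, in which the following holds for every mechanism that reads at most $N/2$ input bits. Every equilibrium with error at most $\eps$ has price at least $Cn(\eps^{-1/n}-1)/80$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $\gamma\in(0,1)$ there are $n_0$ and $A$ such that the following hold for all $n\ge n_0$ and $0<\eps\le1/n_0$.
\begin{enumerate}
\item[(a)] The Ladder Mechanism can be set up with at most $n$ provers so that, in every $(C,\delta)$-refereed environment with $\delta\le\eps^A$, every $\eps C$-equilibrium has error at most $\eps$ and price at most $(1+\gamma)\,C\,\Phi(n,\eps)$.
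\item[(b)] For every $N$ there is a search environment, with $C=N$, in which the following holds for every mechanism that reads at most $\gamma N/4$ input bits. Every equilibrium with error at most $\eps$ has price at least $(1-\gamma)\,C\,\Phi(n,\eps)$.
\end{enumerate}
\end{theorem}

In both lower bounds the mechanism may be tailored to the environment, and its computation and communication are unrestricted. We derive the theorems from six lemmas.

\begin{lemma}\label{lem:phi}
The function $\varphi$ is the inverse of $\tau$. Moreover:
\begin{enumerate}
\item[(i)] $\max\{6t/\pi^2,\ (e^t-1)/5\}\le\varphi(t)\le e^t-1$;
\item[(ii)] $\varphi(t-h)\ge\varphi(t)-h(1+\varphi(t))$ for $0\le h<t$;
\item[(iii)] $\varphi(t)/t\to6/\pi^2$ as $t\to0$, and $\varphi(t)/e^t\to1/e$ as $t\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $z\mapsto\mu\Li(z)-\ln z$ has derivative $(-\mu\ln(1-z)-1)/z$, so it is smallest at $z_\mu=1-e^{-1/\mu}$. Substitute $y(u)=1-e^{-u/\mu}$ in $\Li(z_\mu)=-\int_0^{z_\mu}\ln(1-y)\,dy/y$ and integrate by parts:
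\[
\mu\Li(z_\mu)=\int_0^1u\,d\ln y(u)=\ln z_\mu+\tau(\mu).
\]
So the minimum is $\tau(\mu)$. Now $\varphi(t)\le\mu$ holds exactly when $t\le\mu\Li(z)-\ln z$ for all $z$, that is, when $t\le\tau(\mu)$. Since $\tau$ increases continuously from $0$ to $\infty$, we get $\varphi=\tau^{-1}$. Also $z_\mu$ attains the maximum defining $\varphi(t)$ when $\mu=\varphi(t)$.

For (i), use $z\le\Li(z)\le\pi^2z/6$. The maximum of $(t+\ln z)/z$ is $t$ for $t\le1$ and $e^{t-1}$ for $t\ge1$. It lies between $\max\{t,(e^t-1)/e\}$ and $e^t-1$, and $6/(\pi^2e)>1/5$. For (ii), take $\mu=\varphi(t)$. Then $\varphi(t-h)\ge\mu-h/\Li(z_\mu)$ and $\Li(z_\mu)\ge z_\mu\ge1/(1+\mu)$. For (iii), we have $\tau(\mu)/\mu=-\int_0^{1/\mu}\ln(1-e^{-w})\,dw\to\pi^2/6$ as $\mu\to0$, and $\tau(\mu)-\ln\mu\to-\int_0^1\ln u\,du=1$ as $\mu\to\infty$.
\end{proof}

For the upper bounds we scale to $C=1$ and fix an $\eps$-equilibrium. Let $P$ be $2V^*$ plus the largest possible total of the payments other than tournament wages and prizes, and put
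\[
\delta'=\delta P+\eps .
\]
We compare a deviation with the equilibrium on the same state and coins, and we evaluate it as if the honest procedure never lost. This overstates its payment by at most $\delta P$ in expectation. \emph{The gain so computed is therefore at most $\delta'$.} We write $\E[X;H]$ for $\E[X\ind_H]$.

\begin{lemma}\label{lem:tour}
Suppose the Tournament Mechanism is the last stage of a game and is reached with probability $f$. Suppose every other payment is fixed before it starts, except for nonnegative \emph{stakes}, which are determined by the earlier play and the verdict and total at most $V^*/2$. Let $c=f+\delta'$, and let $W$ be the event that the tournament is held and its verdict is wrong. Then $V^*\ge e(\Lambda/e)^s$ and
\[
V^*\Pr(W)\le8sc .
\]
The expected total of wages and prizes is at most $15\Lambda sc$. The first prover's expected share of it is at most $(14\Lambda+16s)c$.
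\end{lemma}
\begin{proof}
We have $V_d=(\Lambda d/s)V_{d-1}$ and $V^*=\Lambda^ss!/s^s$. The inequality $s!/s^s\ge e^{-(s-1)}$ gives the bound on $V^*$. It also says that the numbers $1/s,\dots,(s-1)/s$ have geometric mean at least $1/e$, and so do the largest $s-1-d$ of them. Hence $V^*/V_d\ge(\Lambda/e)^{s-1-d}\ge2^{s-1-d}\ge s-d$. The wages and the prize therefore never total more than $2V^*$.

Call a prover \emph{right} if her tournament answer is $F(x)$, and \emph{wrong} otherwise. Let $a$ be the number of wrong provers and $r$ the number eliminated. When the tournament is held, exactly one of the following occurs.
\begin{description}
\item[$G$] The verdict is right.
\item[$W_1$] The verdict is wrong and some prover is right.
\item[$W_2$] All provers are wrong.
\end{description}
We consider two deviations. Each adds at most $f$ to a prover's expected effort, so each can add at most $c$ to her expected payment.

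\emph{Defending.} The prover follows her strategy until her first arbitration in the tournament, and then computes $F(x)$. If she is right, she continues with the honest procedure. Otherwise she resumes her strategy.

Only the first survivor holding a given answer is ever sent to arbitration. So when the $p$-th right prover has her first arbitration, the $p-1$ right provers before her have been eliminated. If she defends honestly from then on, no later right prover is eliminated and every wrong prover is. She receives the wage $V_a$ and the prize $V_{a+p-1}$. This changes no payment of hers if she would have survived anyway. On $G$ with $r>a$, the last right prover to be eliminated gains $V_{r-1}$, and nobody loses by her own deviation. On $W_1$ all right provers were eliminated and got no wage or prize. The last of them gains a prize of $V^*$, and the stakes lost total at most $V^*/2$. Summing over the provers,
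\begin{equation}\label{eq:defend}
\E[V_{r-1};\,G,\ r>a]+\tfrac12V^*\Pr(W_1)\le sc .
\end{equation}

\emph{Correcting.} The prover computes $F(x)$ when her strategy is about to submit its tournament answer. If that answer is right, she resumes her strategy. Otherwise she submits $F(x)$ and continues with the honest procedure.

The other answers are unchanged. So a wrong prover now receives at least $V_{a-1}$, and nothing changes for a right prover. On $G$ the gains sum to at least $aV_{a-1}$, read as $0$ if $a=0$. On $W_1$ and $W_2$ the wages, prizes and stakes given up total at most $\frac52V^*$. On $W_2$ each deviator is the only right prover and receives $2V^*$, so the gains sum to at least $2sV^*-\frac52V^*\ge V^*$. With \eqref{eq:defend},
\begin{equation}\label{eq:correct}
\E[aV_{a-1};G]+V^*\Pr(W_2)\le sc+\tfrac52V^*\Pr(W_1)\le6sc .
\end{equation}

These inequalities give $V^*\Pr(W)\le8sc$, so wages and prizes on $W$ contribute at most $16sc$. Since $V_0=\Lambda$, inequality \eqref{eq:correct} gives
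\[
\E[V_a;G]\le\Lambda f+(\Lambda/s)\,6sc\le7\Lambda c .
\]
On $G$ the wages total at most $sV_a$. The prize is $V_a$ if $r=a$, and is at most $\Lambda V_{r-1}$ otherwise. The expected total is thus at most $7\Lambda sc+7\Lambda c+\Lambda sc+16sc\le15\Lambda sc$. Finally, if the first prover takes the prize on $G$, then $r=a$. She therefore receives at most $2V_a$ on $G$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:lottery}
In the Ladder Mechanism let $\Delta_k=\beta_k-\beta_{k-1}$. Then
\begin{enumerate}
\item[(i)] $\frac1K\sum_k\beta_k=1$ and $g_k-\beta_k=\mu K\Delta_k$;
\item[(ii)] $K\Delta_k\ge e^{-1/\mu}$ and $\Delta_k\le\beta_k\le K$;
\item[(iii)] $1\le g_1\le\dots\le g_K\le Kg_1$ and $\frac1K\sum_k\ln g_k\ge t+2\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unrolling the recursion gives $\beta_k=(1-\theta)\sum_{i\le k}\theta^{k-i}g_i$, so $\sum_k\beta_k=\sum_ig_i(1-\theta^{K-i+1})=K$. Also $g_k-\beta_k=\theta(g_k-\beta_{k-1})$ and $\Delta_k=(1-\theta)(g_k-\beta_{k-1})$, and $\theta/(1-\theta)=\mu K$. This proves (i).

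The $g_k$ are increasing and exceed $1$, and $g_K/g_1=(1-\theta^K)/(1-\theta)\le K$. Thus $\Delta_1=g_1/g_K\ge1/K$, and $\Delta_k=\theta\Delta_{k-1}+(1-\theta)(g_k-g_{k-1})\ge\theta\Delta_{k-1}$ for $k\ge2$. Since $\theta\ge e^{-1/(\mu K)}$, this and (i) prove (ii).

Let $h(u)=-\ln(1-e^{-u/\mu})$. Then $\ln g_{K-i+1}\ge h(i/K)$. By concavity of $1-e^{-u/\mu}$ we have $h(u)\le h(i/K)+\ln(i/(Ku))$ for $u\le i/K$. Integrating over $[(i-1)/K,i/K]$ and summing over $i$,
\[
\tau(\mu)-\frac1K\sum_k\ln g_k\le1+\frac1K\ln\frac{K!}{K^K}\le\frac{1+\ln K}{K}\le\xi .
\]
As $\tau(\mu)=t+3\xi$, this proves (iii).
\end{proof}

For $0\le j\le n-1$, let $I_j$ indicate that the claim is wrong and none of the auditors $1,\dots,j$ beats the leader. Let $\rho_j$ be auditor $j$'s expected wage and prize in the retrial. Let $w_j$ be the probability that she beats the leader and the verdict is wrong. The next lemma says that one unit of cost limits her errors under all $K$ bounties together. This is what the lottery gains over a fixed bounty.

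\begin{lemma}\label{lem:audit}
For every auditor $j$ and every event $H$ determined by $m_{j-1}$,
\[
\E\bigl[K\Delta_{k_j}\,m_{j-1}I_j;\,H\bigr]\le\Pr(H)+\zeta_j,\qquad\text{where }\ \zeta_j=K\bigl((K+1)\delta'+\rho_j+KMw_j\bigr).
\]
\end{lemma}
\begin{proof}
Write $m=m_{j-1}$, and let $\E_k$ denote expectation given $k_j=k$. Let $H'$ be the event that $H$ holds and $j$ is called in Step 2. Everything that happens before the call, including $m$, $H'$ and $I_{j-1}$, is independent of $k_j$. Define
\begin{align*}
u_k&=\E_k[\text{her payment minus her effort from the call onward};\,H'],\\
Q_k&=\E_k[m\cdot\ind\{\text{she earns her bounty}\};\,H'],\\
R_k&=\E_k[\text{her wage and prize in the retrial};\,H'].
\end{align*}
A deviation made only when $H'$ holds and $k_j=k$ can raise $u_k$ by at most $K\delta'$, because $k_j=k$ has probability $1/K$.

For $k\ge2$ consider the following deviation. On $H'$, when told the outcome $k-1$, she passes $k$ to her strategy instead, and she quits if her audit ends without beating the leader. Compare it with the equilibrium run in which $k_j=k$. The runs agree until her audit ends, since nobody else has been told anything that depends on $k_j$. If she beats the leader, no further auditor is called, so they agree to the end and only the size of her bounty differs. If she does not, quitting costs her at most her wage and prize in the retrial. Hence
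\[
u_{k-1}\ge u_k-\Delta_kQ_k-R_k-K\delta' .
\]
Effort is nonnegative, so also $u_1\le\Delta_1Q_1+R_1$. Adding these inequalities,
\begin{equation}\label{eq:envelope}
u_K\le\sum_k\Delta_kQ_k+K\rho_j+K^2\delta' .
\end{equation}

On $H'$ with outcome $K$ she could instead switch to the honest procedure when called. If the claim is wrong, she then beats the leader, survives the retrial and earns her bounty. Since $I_{j-1}=1$ implies that she is called,
\begin{equation}\label{eq:honest}
u_K\ge\beta_K\,\E[mI_{j-1};H]-\Pr(H)-K\delta' .
\end{equation}

If she earns the bounty, then either $I_{j-1}-I_j=1$, or she beat a correct claim and the verdict is wrong. Using $m\le M$, $\Delta_k\le K$ and $\sum_k\Delta_k=\beta_K$, we get
\[
\sum_k\Delta_kQ_k\le\beta_K\,\E[mI_{j-1};H]-\sum_k\Delta_k\E_k[mI_j;H]+K^2Mw_j .
\]
The sum on the right equals $\E[K\Delta_{k_j}mI_j;H]$. Combining this with \eqref{eq:envelope} and \eqref{eq:honest} proves the lemma.
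\end{proof}

For the lower bounds, fix a search environment, any mechanism and any equilibrium. The \emph{null run} is the run on the all-zero input. It does not depend on $J$ or on the thresholds, and we draw $J$ whether or not the input contains a $1$. Let $\eta_i$ be the level at which prover $i$ leaves the block of position $J$ in the null run, and put
\[
\Psi=\sum_{i=1}^n\ln^+(z/\eta_i).
\]

\begin{lemma}\label{lem:thin}
If $b=1$, the price is at least $(1-\alpha)N\,\E[\Psi]/\Li(z)$. If $b=N$, it is at least that amount minus $\alpha nN$.
\end{lemma}
\begin{proof}
Let $\pi_i$ be prover $i$'s expected payment, which we may assume finite. For $\nu\in(0,1)$ she can deviate as follows. She simulates her strategy. When it asks to scan a block to level $\eta$, she scans only to level $\nu+(1-\nu)\eta$. If the scan finds the $1$, she reports $J$ and the threshold $U_i'=(U_i-\nu)/(1-\nu)$ to the simulation. The simulated scan thus succeeds exactly when the block contains the $1$ and $U'_i\ge\eta$.

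On the all-zero input all messages and payments are unchanged, and she saves expected effort
\[
N\,\E\bigl[\kappa(\eta_i)-\kappa(\eta_i+\nu(1-\eta_i))\bigr].
\]

Now suppose the input contains a $1$. Given $U_i>\nu$, which has probability $1-\nu$, the variable $U_i'$ is uniform on $(0,1)$, so the simulated run has exactly the equilibrium distribution. When $U_i\le\nu$ her payment is at least $0$. Overall she loses at most $\nu\pi_i$ in expected payment.

It remains to bound her effort when there is a $1$. Let $b=1$, and fix all the randomness. Let $\eta^\circ$ be the level that her strategy would reach if its scans never succeeded. Both the equilibrium run and the deviating run follow that hypothetical run until a scan of hers succeeds. Her final level is therefore $\max\{U_i,\eta^\circ\}$ in the first and $\max\{U_i,\nu+(1-\nu)\eta^\circ\}$ in the second, so her effort does not increase. Now let $b=N$. Given $U_i>\nu$, her effort is at most that of the simulated run. Otherwise it is at most $N$. Her expected effort grows by at most $\alpha\nu N$ from this source.

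The deviation is not profitable, so
\[
\pi_i+\alpha N\ind\{b>1\}\ge(1-\alpha)N\,\E\left[\frac{\kappa(\eta_i)-\kappa(\eta_i+\nu(1-\eta_i))}{\nu}\right].
\]
The quotient is nonnegative. As $\nu\to0$ it tends to $\ln^+(z/\eta_i)/\Li(z)$, including the value $\infty$ at $\eta_i=0$ and the value $0$ at $\eta_i=1$. Apply Fatou's lemma and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:miss}
If the verifier reads at most $qN$ bits, where $q<1$, and the error is at most $\eps$, then $\E[\Psi]\ge(1-q)\ln\bigl(\alpha(1-q)z^n/\eps\bigr)$.
\end{lemma}
\begin{proof}
Let $B$ be the event that the verifier does not read position $J$ in the null run, and let $p=\Pr(B)\ge1-q$. If $B$ holds and $U_i<\eta_i$ for all $i$, then the run with a $1$ at $J$ coincides with the null run. Their common output is wrong for one of the two inputs. As $\alpha\le1-\alpha$ and $\prod_i\eta_i\ge z^ne^{-\Psi}$, Jensen's inequality conditional on $B$ gives
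\[
\eps\ge\alpha\,\E\Bigl[\prod_i\eta_i;\,B\Bigr]\ge\alpha z^np\,e^{-\E[\Psi]/p}\ge\alpha z^n(1-q)\,e^{-\E[\Psi]/(1-q)} .\qedhere
\]
\end{proof}

Let $\eps'=\eps/(\alpha(1-q))$, assume $\eps'<1$, and choose $z$ to attain $\Phi(n,\eps')$. Lemmas~\ref{lem:thin} and~\ref{lem:miss} show that every equilibrium with error at most $\eps$ satisfies
\begin{equation}\label{eq:lower}
\text{price}\ \ge\ C\bigl((1-\alpha)(1-q)\,\Phi(n,\eps')-\alpha n\ind\{b>1\}\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(a) Take $s=\min\{n,\lceil\ln(1/\eps)\rceil\}$ and $\Lambda=4e\,\eps^{-1/s}$. Then $2\le s\le1.37\ln(1/\eps)$, so $P=2V^*\le\Lambda^s\le\eps^{-4.3}$ and $\delta'\le1$. Apply Lemma~\ref{lem:tour} with $f=1$ and $c\le2$. Since $V^*\ge e4^s/\eps\ge16s/\eps$, the error is at most $\eps$. The price is at most $120e\,s\,\eps^{-1/s}$. If $s=n$, then $\eps^{-1/n}\ge e^{1/2}$, so $s\eps^{-1/s}\le3n(\eps^{-1/n}-1)$. If $s<n$, then $s\eps^{-1/s}\le2e\ln(1/\eps)\le2e\,n(\eps^{-1/n}-1)$.

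(b) Use \eqref{eq:lower} with $b=1$ and $\alpha=q=1/2$. Put $t=\ln(1/\eps)/n$ and $h=(\ln4)/n$. By Lemma~\ref{lem:phi}(i) the price is at least $Cn(e^{t-h}-1)/20$. Since $h\le\min\{t/2,\ln2\}$, we have $e^{t-h}-1\ge(e^t-e^{t/2})/2\ge(e^t-1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) \emph{Parameters.} By Lemma~\ref{lem:phi}(iii), choose $t_0>0$ with $\varphi(t)\le(1+\gamma/4)\,6t/\pi^2$ for all $t\le2t_0$. If $n>\ln(1/\eps)/t_0$, use only $\lfloor\ln(1/\eps)/t_0\rfloor$ provers. By Lemma~\ref{lem:phi}(i) this raises $\Phi$ by a factor of at most $1+\gamma/4$, and the number of provers still tends to infinity with $n_0$. So assume $t\ge t_0$.

By Lemma~\ref{lem:phi}(ii), $\mu\le(\varphi(t)+3\xi)/(1-3\xi)$. As $\varphi(t)\ge\varphi(t_0)$, we can choose $\xi$, depending only on $\gamma$, so that $\mu\le(1+\gamma/4)\varphi(t)$. Then fix $K$. Constants in $O(\cdot)$ below depend only on $\gamma$, and $n$ is large. It suffices to show that the error is at most $\eps$ and the price is at most $\mu(n+O(\sqrt n))$.

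Lemma~\ref{lem:phi}(i) gives $\lambda=O(\mu)$ and $1/\mu=O(1)$. We have $M=\lambda^ne^{\xi(n-2)}$, and $\lambda^{1/(n-1)}\le2$ when $\lambda\le n$. So $\Lambda=O(\lambda)$ in both cases of Step 3. Next, $P=e^{O(n)}/\eps=\eps^{-O(1)}$ because $\eps\le e^{-t_0n}$. A suitable $A$ therefore gives $\delta'\le2\eps\le1/L$. Every bounty is at most $KM\le V^*/2$, so Lemma~\ref{lem:tour} applies to the retrial, with the bounty as the only stake.

\emph{The retrial is rare.} The leader could use the honest procedure throughout and obtain $L-1$. Her equilibrium utility is at most $L(1-f)+X$, where $X$ is her expected wage and prize in the retrial. Hence $Lf\le1+\delta'+X$, and so $Lc\le3+X$. If $\lambda\le n$ then $X=0$. Otherwise $X\le(14\Lambda+16n)c=O(\lambda)c$. Since $L=\sqrt n\,\lambda$, we get $c\le4/L$ in both cases. Lemma~\ref{lem:tour} now shows that the expected wages and prizes total $O(\sqrt n)$ and that $KM\Pr(W)=O(\sqrt n)$. As $\sum_jw_j=\Pr(W)$ and $n\delta'=O(1)$,
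\begin{equation}\label{eq:slack}
\sum_j\zeta_j=O(\sqrt n).
\end{equation}

\emph{The error.} The output is wrong only if $I_{n-1}=1$ or $W$ occurs. We always have $m_j\ge\ell_j$, so $m_{n-2}=M$. Lemma~\ref{lem:audit} for $j=n-1$ and Lemma~\ref{lem:lottery}(ii) give $M\,\E[I_{n-1}]\le e^{1/\mu}(1+\zeta_{n-1})$. The error is thus at most $O(\sqrt n)/M=O(\sqrt n\,e^{-\xi n})\,\eps\le\eps$.

\emph{The floors $\ell_j$ seldom matter.} For $1\le j\le n-2$ let $H_j$ be the event $m_{j-1}<\min\{M,K\ell_{j-1}\}$. By Lemma~\ref{lem:lottery}(iii), every $g_k$ is at least $\max\{1,e^{t+\xi}/K\}$. So $m_j\le m_{j-1}g_{k_j}$ outside $H_j$. In all cases $m_j\le m_{j-1}g_{k_j}+\ell_j\le m_{j-1}(g_{k_j}+e^\xi\lambda)$. With Lemma~\ref{lem:lottery}(i) and (ii), this gives
\begin{equation}\label{eq:step}
m_j-D_j\le K\Delta_{k_j}m_{j-1}\bigl(\mu+e^{\xi+1/\mu}\lambda\,\ind_{H_j}\bigr).
\end{equation}
The rungs are nondecreasing, so on $H_j$ the cap $M$ has not been reached and $m_{j-1}\ge m_0\prod_{i<j}g_{k_i}$. Thus $H_j$ implies $\sum_{i<j}\ln g_{k_i}<(j-1)(t+\xi)+\ln K$. The summands are independent, with mean at least $t+2\xi$ and variance at most $\ln^2K$. Chebyshev's inequality gives $\Pr(H_j)=O(1/j)$.

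\emph{The price.} The bounty paid is at most $\sum_jD_j(I_{j-1}-I_j)+KM\ind_W$, and the last term has mean $O(\sqrt n)$. Since $k_j$ is independent of $(m_{j-1},I_{j-1})$ and $\beta_{k_j}$ has mean $1$, we have $\E[D_jI_{j-1}]=\E[m_{j-1}I_{j-1}]$. Regrouping,
\[
\sum_{j=1}^{n-1}\E[D_j(I_{j-1}-I_j)]\le m_0\,\E[I_0]+\sum_{j=1}^{n-2}\E[(m_j-D_j)I_j].
\]
A wrong claim is either beaten or output, so $m_0\E[I_0]\le\lambda^2(f+\eps)=O(\lambda)$. For the last sum, use \eqref{eq:step} and apply Lemma~\ref{lem:audit} twice, once with the sure event and once with $H_j$. By \eqref{eq:slack} the sum is at most
\[
\mu\sum_j(1+\zeta_j)+O(\lambda)\sum_j\bigl(\Pr(H_j)+\zeta_j\bigr)\le\mu\bigl(n+O(\sqrt n)\bigr).
\]
The leader's payment $L$ and the retrial add $O(\mu\sqrt n)$. This proves (a).

(b) Use \eqref{eq:lower} with $b=1$ and $\alpha=q=\gamma/4$. Write $\Phi=\Phi(n,\eps)$. By Lemma~\ref{lem:phi}(ii),
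\begin{equation}\label{eq:shift}
\Phi(n,\eps')\ge\Phi-\Bigl(1+\frac{\Phi}{n}\Bigr)\ln\frac1{\alpha(1-q)} .
\end{equation}
Since $\Phi\ge(6/\pi^2)\ln(1/\eps)$, the right side is at least $(1-\gamma/2)\Phi$ for large $n_0$. Finally $(1-\gamma/4)^2(1-\gamma/2)\ge1-\gamma$.
\end{proof}

The table in the introduction follows from the two theorems and Lemma~\ref{lem:phi}(iii).

\section{On Other Models and Guarantees}\label{sec:other}
\emph{Exact correctness} cannot be bought. Fix the search environment with $z=1$ and $b=1$, and let $\eps\to0$ in Lemmas~\ref{lem:thin} and~\ref{lem:miss}. If the verifier reads at most $qN$ bits for some $q<1$, no equilibrium with finite price has error $0$. The exact guarantee of~\cite{KPST} thus depends on a restriction on the provers' shortcuts, and a random oracle does not replace that restriction.

\emph{Fines} remove the dependence on $\eps$, by a standard argument (compare~\cite{Belenkiy,MF}). Take $\delta=0$. Pay two provers $C$ each, and if they disagree make the loser pay the winner $2C/\eps$. Honest play gives a prover utility at least $2C/\eps$ times the probability that the other is wrong. The two utilities sum to at most $2C$, so every equilibrium has error at most $\eps$. This requires deposits of order $C/\eps$. Our mechanisms put the large sums on the verifier's side: with small probability he pays as much as $C\eps^{-O(1)}$, and the provers must be risk-neutral about such amounts.

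\emph{Access to single bits} does not rescue the verifier unless $n$ is very large. The theorems use $b=1$, where a prover can only scan the input as a whole. With $b=N$ she can read any one bit exactly at unit cost, or unreliably for less, so the verifier may divide the work among the provers. Taking $\alpha=1/n$ in \eqref{eq:lower} and \eqref{eq:shift} shows that the price is still at least $(1-o(1))C\Phi(n,\eps)$, provided $q\to0$, $n\to\infty$ and $\ln n=o(\ln(1/\eps))$.

The lower bounds concern the worst task and a verifier who cannot read the whole input, as in~\cite{KPST}. They do not apply to a verifier who reads all of it, or holds a trusted digest of it, and pays for a succinct argument~\cite{Kilian}. The upper bounds allow any communication among the provers, but they do not cover binding side contracts or one party posing as several provers. For fixed $n$ we have determined the price only up to an absolute constant, and the optimal constant for two provers remains open.

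\end{document}
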